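# The Asymptotic Value of Lookahead for Timely Information Downloads in Mobile Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a mobile device that pays for the age of its information and pays a cost $c$ for each download, under an arbitrary ON/OFF connectivity pattern. Tseng and Hsu gave a randomized algorithm with asymptotic competitive ratio $e/(e-1)$ and left open the use of partial information about the pattern. We determine how far the ratio can be improved when the device knows the next $W$ slots exactly and $W$ is large. Let $w=W/\sqrt{2c}$. For the linear age cost, as $c$ and $w$ tend to infinity, the optimal ratio is $1+(1+o(1))/(8w)$ for deterministic algorithms and $1+(1+o(1))/(16w)$ for randomized algorithms against an oblivious adversary. Thus, the unavoidable loss per window is one quarter of a download, or one eighth with randomization. In contrast, the worst-case ratio of receding horizon control, taken over $c$, stays at least $5/4$ for arbitrarily large $w$. For unbounded non-decreasing age costs, the asymptotic losses per window are at most one download and half a download, and these two constants are best possible over that class.

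## I. Introduction

Navigation, traffic monitoring, and similar mobile applications work well only if the information on the device is fresh. The *age of information* [1] measures this freshness. A device can lower its age by downloading from a nearby access point (AP), but downloads consume energy, and a moving device is not always within reach of an AP.

Tseng and Hsu [2] formulated this tradeoff as an online problem with an arbitrary connectivity pattern. Their device sees only the present slot, and their randomized algorithm has competitive ratio $e/(e-1)$ in the limit of a large downloading cost. They closed by proposing the study of partial information about the pattern.

A basic form of partial information is *lookahead*. For example, a device with a coverage map and a planned route can foresee its connectivity for some time. We ask how close such a device can come to the offline optimum. Even an exact forecast leaves a difficulty: several interleaved schedules can be equally good throughout the window, while only one of them fits what comes next.

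### A. Contributions

We find the exact leading term of the optimal competitive ratio for long windows. For the linear age cost, as $c$ and $w=W/\sqrt{2c}$ tend to infinity, the optimal deterministic and randomized ratios are

$$1+\frac{1+o(1)}{8w}\qquad\text{and}\qquad 1+\frac{1+o(1)}{16w},$$

respectively (Theorem 10). Hence, randomization is asymptotically worth a doubling of the window. The leading terms are also determined for every fixed cost $c=8k^2$ with $k$ a positive integer.

The lower bounds use a pattern with two interleaved schedules. They hold even if the running time is known and an additive constant is allowed. The main work is to show that no pattern is asymptotically worse, however many schedules it interleaves. We arrange the candidate schedules on a ring and prove that the costs of switching between neighbors, in both directions and around the whole ring, add up to at most one download.

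We also show that receding horizon control does not achieve these guarantees (Theorem 11). Finally, we find the best universal constants for unbounded non-decreasing age costs and for the concave ones among them (Theorem 12). All results assume exact forecasts, and we do not determine the optimal ratio for short windows.

### B. Related works

The model of [2] was developed further in [3], [4], which add machine-learned advice and, in [4], time-varying costs. Those works trade consistency against robustness; they do not determine the value of a finite window. Receding horizon control was proposed for multi-user age minimization over adversarial channels in [5].

Lookahead has been studied for related problems. For TCP acknowledgment with lookahead $L$, Imreh and Németh [6] proved an upper bound of $1+O(1/L)$ and a lower bound of $1+\Omega(1/L^2)$. See also [7] for lot sizing and [8] for batching. For convex optimization with switching costs, [9] obtained the ratio $1+O(1/W)$ and showed that receding horizon control can fail to benefit from a longer window.

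In our model, the standard idea of time partitioning (e.g., [10]) loses at most one download per window (Remark 3). We therefore do not claim the order $1/W$ of the upper bound as new. To our knowledge, the lower bounds and the algorithms attaining their constants are new. The shortest-path formulation and the monotonicity of predecessors are classical [11], [12], and interleaved minimizing paths are familiar from the Frenkel–Kontorova model [13].

## II. System overview

We recall the model of [2] in Sections II-A and II-B and add lookahead in Section II-C.

### A. Network model

An application runs in slots $t=1,\dots,T$. Slot $t$ is ON, written $s(t)=1$, if the device can reach an AP; otherwise $s(t)=0$. The *connectivity pattern* $\mathbf s=(s(1),\dots,s(T))$ is arbitrary. We write $d(t)=1$ if the device downloads in slot $t$, which is possible only in an ON slot, and $d(t)=0$ otherwise.

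### B. Age model

Let $a(t)$ be the age at the end of slot $t$, with $a(0)=0$. As in the virtual queue and the linear program of [2], $a(t)=0$ if $d(t)=1$, and $a(t)=a(t-1)+1$ otherwise.

### C. Problem formulation

For a downloading cost $c\ge1$, the total cost of a scheduling algorithm $\pi$ is

$$J(\mathbf s,\pi)=\sum_{t=1}^T\bigl(c\,d(t)+a(t)\bigr).$$

Let $OPT(\mathbf s)$ be the minimum over all schedules.

An algorithm has *lookahead* $W$ if in slot $t$ it knows the pattern up to slot $t+W$. In particular, it knows $T$ once $T<t+W$; Section VI-B removes this assumption. We call slots $t,\dots,t+W$ the *window*.

**Definition 1.** An algorithm $\pi$ is *$\gamma$-competitive* if $\mathbb E[J(\mathbf s,\pi)]\le\gamma\, OPT(\mathbf s)$ for every fixed pattern $\mathbf s$. We denote by $\gamma_D$ and $\gamma_R$ the infima of such $\gamma$ over deterministic and randomized algorithms with lookahead $W$.

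Throughout, $w=W/\sqrt{2c}$ and $\lambda=\sqrt{2c}-\frac12$. On an always-ON channel the best time between downloads is about $\sqrt{2c}$, so $w$ is roughly the number of downloads in a window.

## III. Shortest-path formulation

### A. Download graph

The *nodes* are $0$, the ON slots, and $T+1$. For nodes $y<z$, the edge from $y$ to $z$ has length $z-y$ and cost $G(z-y)$, where

$$G(g)=c+\frac{g(g-1)}2\ \ge\ \lambda g.\tag{1}$$

A schedule is a path from $0$ to $T+1$, and the cost of this path is $J+c$. Let $D(y,z)$ be the minimum cost of a path from $y$ to $z$, with $D(y,y)=0$. A path attaining this cost is called *shortest*.

For $u,v,u'\ge0$, we have

$$G(u)+G(v)-G(u+v)=c-uv,\tag{2}$$

$$G(u+v+u')+G(v)-G(u+v)-G(v+u')=uu'.\tag{3}$$

Eq. (2) is the cost of inserting a download. Eq. (3) is the cost of exchanging the endpoints of two overlapping edges.

### B. Parents and detours

Fix a node $x$, called the *root*. The *parent* $p(z)$ of a node $z>x$ is the largest node that immediately precedes $z$ on a shortest path from $x$. Iterating $p$ gives the *parent path* from $x$ to $z$. This path depends only on the pattern up to $z$.

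For nodes $x\le y\le z$, define the *detour*

$$\Delta(y,z)=D(x,y)+D(y,z)-D(x,z)\ \ge 0.$$

This is the extra cost of passing through $y$ on the way to $z$. Detours satisfy the triangle inequality, and $\Delta(p(z),z)=0$.

**Lemma 2.**

1. $\Delta(y,z)\le c$ for all nodes $x\le y\le z$.
2. The map $p$ is non-decreasing.
3. For every ON slot $z^*>x$, the parent path to $T+1$ has a node in $[p(z^*),z^*]$.

*Proof.* For the first claim, insert $y$ into a shortest path to $z$ and use Eq. (2).

For the second, suppose $y<z$ and $p(z)<p(y)$. By Eq. (3), the edges $(p(z),y)$ and $(p(y),z)$ together cost no more than $(p(z),z)$ and $(p(y),y)$. Hence, both new edges also end shortest paths from $x$. This contradicts the maximality of $p(z)$.

For the third, consider the last node of the path that is at most $z^*$. It is the parent of a node beyond $z^*$, so it is at least $p(z^*)$. ∎

## IV. Online scheduling algorithm design

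Section IV-A presents the algorithm. Section IV-B bounds the loss from one planning step, and Section IV-C derives the competitive ratios.

### A. Checkpoint algorithm

Alg. 1 repeatedly commits to a future download, called a *checkpoint*, and follows a shortest path to it. By Lemma 2, an optimal continuation passes through a known set $Z$ of ON slots, although the device cannot tell through which one. The algorithm therefore chooses a checkpoint from which every slot of $Z$ can be reached with a small detour.

For an odd integer $m\ge3$, set

$$K=m^2+1,\qquad H=K+2,\qquad \Lambda=\bigl\lceil H+4\sqrt{H\lambda W}\,\bigr\rceil,$$

and assume $\Lambda\le W/2$.

**Algorithm 1: Checkpoint algorithm.** Start with root $x=0$.

1. Wait for the first ON slot $t>x$. If $T<t+W$, follow a shortest path from $x$ to $T+1$ and stop.
2. Let $z^*$ be the last ON slot of the window. Compute the parents with root $x$, and let $Z$ be the set of nodes in $[p(z^*),z^*]$.
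3. Call the window *dense* if the parent path to $z^*$ has at least $H$ nodes in the last $\Lambda$ slots of the window. In that case, set $y=p^K(\zeta)$, where $\zeta\in Z$ is chosen as follows.
   - *Deterministic version:* minimize $\max_{z\in Z}\Delta(p^K(\zeta),z)$.
   - *Randomized version:* draw $\zeta$ from a distribution that minimizes $\max_{z\in Z}\mathbb E[\Delta(p^K(\zeta),z)]$.
4. If the window is not dense, set $y=z^*$.
5. Download along the parent path to $y$, set $x\leftarrow y$, and return to Line 1.

In a dense window, monotonicity of $p$ gives

$$p^K(\zeta)\ge p^{K+1}(z^*)>t+W-\Lambda\quad\text{for all }\zeta\in Z.\tag{4}$$

In particular, $p^{K+1}(\zeta)$ is defined. Each planning step needs only shortest paths and a linear program of size polynomial in $W$.

**Remark 3.** Always taking $y=z^*$ is a form of time partitioning. By Lemma 2, it loses at most $c$ in every $W+1$ slots. Line 3 gives up a small part of the window to reduce this loss to about $c/4$ or $c/8$.

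### B. Analysis of Alg. 1

Fix the root $x$. For nodes $x<y\le z$ with $p(z)\le y$, define the *exchange cost*

$$R(y,z)=\Delta(p(y),z)+\Delta(p(z),y).$$

It adds the cost of switching from the parent path of $y$ to that of $z$ and the cost of the opposite switch. Switching can be done by stretching an edge or by inserting a download. The next lemma combines these options.

**Lemma 4.** Let $u=p(z)-p(y)$, $v=y-p(z)$, $u'=z-y$, and $\mu=\min(u,u')$. If $\mu=0$, then $R(y,z)=0$. Otherwise,

$$R(y,z)\le \frac{c\,\mu}{\mu+v}.$$

*Proof.* By the definition of parents,

$$R(y,z)=D(p(y),z)+D(p(z),y)-G(u+v)-G(v+u').$$

We have $D(p(z),y)\le G(v)$. From $p(y)$ we can reach $z$ directly, through $p(z)$, or through $y$. With $\nu=\max(u,u')$, Eqs. (2) and (3) therefore give

$$R(y,z)\le\mu\nu\qquad\text{and}\qquad R(y,z)\le c-v\nu.\tag{5}$$

The first inequality settles the case $\mu=0$. Otherwise, add $v$ times the first to $\mu$ times the second. ∎

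The key fact is that any number of interleaved paths share a budget of one download.

**Lemma 5.** Let $n\ge1$, and let $y_0\le y_1\le\cdots$ be a finite sequence of nodes with $y_{j-n}=p(y_j)$ for $j\ge n$. Put $R_j=R(y_j,y_{j+1})$ for $j\ge n$. Then any $n$ consecutive terms $R_j$ sum to at most $c$.

*Proof.* Let $g_j=y_{j+1}-y_j$. The parameters of Lemma 4 for $R_j$ are

$$\mu_j=\min(g_{j-n},g_j),\qquad v_j=\sum_{i=j-n+1}^{j-1}g_i.$$

Let $I$ be the set of $n$ consecutive indices, and let $j\in I$. The sum $v_j$ consists of $g_i$ for each $i\in I$ with $i<j$, and of $g_{i-n}$ for each $i\in I$ with $i>j$. Hence $\mu_j+v_j\ge\sum_{i\in I}\mu_i$.

If the last sum is zero, every $R_j$ with $j\in I$ is zero. Otherwise $R_j\le c\mu_j/\sum_{i\in I}\mu_i$, and we sum over $j\in I$. ∎

Switching costs change over time, and successive switches must occur in chronological order. Averaging over the time of the first switch replaces them with fixed weights on a ring.

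**Lemma 6.** Let $x<z_1\le\dots\le z_n$ be nodes with $p(z_n)\le z_1$. Let $N\ge n$, and suppose that $p^{N+1}(z_n)$ is defined. On the ring of residues modulo $n$, there are weights $F_i\ge0$ for the steps $i\to i+1$ and $B_i\ge0$ for the steps $i+1\to i$ such that:

1. $\sum_i(F_i+B_i)\le cN/(N-n+1)$;
2. for $i\ne j$, the detour $\Delta(p^N(z_i),z_j)$ is at most the weight of each of the two routes around the ring from $i$ to $j$.

*Proof.* See Appendix A. ∎

We can now bound the loss in Line 3. Define

$$\beta_D=\frac c4\cdot\frac m{m-1}+\frac cm,\qquad \beta_R=\frac c8\cdot\frac{m+1}{m-1}.$$

**Lemma 7.** In a dense window, the minimum in Line 3 is at most $\beta_D$ for the deterministic version and at most $\beta_R$ for the randomized version.

*Proof.* Every sorted list $z_1\le\dots\le z_n$ from $Z$ satisfies $p(z_n)\le p(z^*)\le z_1$. All ancestors used below exist by Eq. (4).

*Deterministic version.* We first select a few representatives of $Z$. Let $z_1=\min Z$. As long as possible, let $z_{i+1}$ be the first node of $Z$ after $z_i$ with $R(z_i,z_{i+1})>c/m$. Suppose that $n$ nodes are selected. Applying Lemma 5 to

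$$p^2(z_n),\ p(z_1),\dots,p(z_n),\ z_1,\dots,z_n$$

gives $\sum_{i<n}R(z_i,z_{i+1})\le c$, so $n\le m$. Moreover, if $z\in Z$ and $z_j$ is the last selected node not exceeding $z$, then

$$\Delta(p(z_j),z)\le R(z_j,z)\le c/m.\tag{6}$$

Apply Lemma 6 to $p(z_1),\dots,p(z_n)$ with $N=m^2$. The totals $F=\sum_iF_i$ and $B=\sum_iB_i$ satisfy $F+B\le cm/(m-1)$.

We claim that some residue reaches every other by a route of weight at most $(F+B)/4$. This is clear if $F+B=0$. Otherwise, define $\phi$ on the ring by

$$\phi(i+1)-\phi(i)=BF_i-FB_i.$$

This is consistent because the increments sum to zero. Let $i$ maximize $\phi$. For $j\ne i$, let $F'$ and $B'$ be the sums of the two kinds of weights over the links of the forward arc from $i$ to $j$. The two routes from $i$ to $j$ have weights $F'$ and $B-B'$, and

$$\min(F',B-B')\le\frac{BF'+F(B-B')}{F+B}=\frac{FB+\phi(j)-\phi(i)}{F+B}\le\frac{F+B}4.$$

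This proves the claim. Hence $\Delta(p^K(z_i),p(z_j))\le cm/(4(m-1))$ for all $j$. Together with Eq. (6), this shows that $\zeta=z_i$ achieves $\beta_D$.

*Randomized version.* By the minimax theorem for finite zero-sum games, it suffices to answer each distribution of $z$ on $Z$ with some independent distribution of $\zeta$. We use the same distribution.

Draw $m$ independent samples and sort them as $z_1\le\dots\le z_m$. Lemma 6 with $N=K$ gives a ring of total weight at most $cm/(m-1)$. Route each pair of residues, in both directions, along the arc with fewer links. Since $m$ is odd, each link lies on $1+2+\dots+\frac{m-1}2=\frac{m^2-1}8$ such arcs. Thus,

$$\sum_{i\ne j}\Delta(p^K(z_i),z_j)\le\frac{m^2-1}8\cdot\frac{cm}{m-1}=m(m-1)\beta_R.$$

Sorting does not change the left side. Its expectation is therefore $m(m-1)\,\mathbb E[\Delta(p^K(\zeta),z)]$, which completes the proof. ∎

### C. Competitive ratios

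**Theorem 8.** Let $\beta=\beta_D$ for the deterministic version and $\beta=\beta_R$ for the randomized version. If $\Lambda\le W/2$ and

$$\varepsilon=\frac{\beta}{\lambda(W-\Lambda)}<1,$$

then Alg. 1 is $1/(1-\varepsilon)$-competitive. Consequently, as $w\to\infty$, uniformly in $c\ge1$,

$$\gamma_D\le1+\frac{c}{4\lambda W}\bigl(1+O(w^{-1/4})\bigr),\qquad \gamma_R\le1+\frac{c}{8\lambda W}\bigl(1+O(w^{-1/4})\bigr).$$

*Proof.* Let $x_0=0$, and let $x_1,\dots,x_n$ be the checkpoints. Write $\Delta_i$ for the detour with root $x_{i-1}$. Since $J+c=\sum_iD(x_{i-1},x_i)+D(x_n,T+1)$, telescoping gives

$$J-OPT=\sum_{i=1}^n\Delta_i(x_i,T+1).\tag{7}$$

Let *epoch* $i$ begin in the slot $t$ in which $x_i$ is chosen. It ends just before the first ON slot after $x_i$, or in slot $T$ if there is none. The epochs are disjoint. We compare the $i$-th term of Eq. (7) with the cost paid in epoch $i$.

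First, suppose that the window is dense. By Lemma 2, some $z\in Z$ has $\Delta_i(z,T+1)=0$. This node is determined by the pattern and the root. By the triangle inequality and Lemma 7, the conditional expectation of the $i$-th term is at most $\beta$. The cost paid in slots $t,\dots,x_i$ is at least what it would be if $a(t-1)=0$. By Eqs. (1) and (4), it is at least $\lambda(W-\Lambda)=\beta/\varepsilon$.

Second, suppose that the window is not dense. The $i$-th term is at most $c$, and the epoch contains the whole window. Cutting before each download splits the last $\Lambda$ slots into at most $H$ runs. A run of $g$ slots has age cost at least $g(g-1)/2$. By convexity, the epoch costs at least

$$\frac{\Lambda(\Lambda-H)}{2H}\ge8\lambda W\ge\frac c\varepsilon,$$

where the last step uses $\beta\ge c/8$.

Summing over the at most $T$ epochs gives $\mathbb E[J]-OPT\le\varepsilon\,\mathbb E[J]$, which is the first claim.

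For the second claim, take an odd $m$ nearest to $w^{1/4}$. Then $H=O(w^{1/2})$, $\Lambda/W=O(w^{-1/4})$, and $\varepsilon=O(1/w)$. ∎

## V. Lower bounds

### A. Arbitrary scheduling algorithms

Define

$$k=\bigl\lceil\sqrt{c/8}\,\bigr\rceil,\qquad \eta=1-\frac c{8k^2},\qquad \lambda'=4k-\tfrac12.$$

The rounding error satisfies $0\le\eta<2/k$. If $c=8k^2$, then $\eta=0$ and $\lambda'=\lambda$.

**Theorem 9.** If $\eta\le1/10$, then for every $W\ge0$,

$$\gamma_D\ge1+\frac{(1-6\eta)\,c}{4\lambda'(W+13k)},\qquad \gamma_R\ge1+\frac{(1-10\eta)\,c}{8\lambda'(W+13k)}.$$

Both bounds hold even if $T$ is known in advance and Definition 1 allows an additive constant.

*Proof.* Let $L$ be the smallest even integer with $(L-10)k>W$, so that $Lk\le W+12k$. The pattern consists of $n$ blocks of length $Lk$, with $T+1=nLk$. *Position* $j$ of a block is the slot $jk$ after its origin.

The nodes of a block are its boundaries $0$ and $L$ and the odd positions $3,5,\dots,L-3$, except for one missing position

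$$j^*\in\{L-5,\ L-3\}.$$

Thus, the odd positions form two tracks, one for each odd residue modulo $4$, and one track ends too early.

Every boundary is at least $3k$ slots from any other node. Since $c<9k^2$, Eq. (2) shows that inserting a boundary into a path lowers its cost. We may therefore analyze the algorithm's path with all boundaries inserted.

An edge spanning $j$ positions costs

$$G(jk)=\frac j4\,G(4k)+\frac{k^2}2X(j),\qquad X(j)=(j-4)(j-4+4\eta).$$

The first terms have the same total on every path through a block. We call the sum of the values $X(j)$ the *excess* of the path. No edge spans one position, and

$$X(4)=0,\qquad X(3)=1-4\eta,\qquad X(5)=1+4\eta,$$

$$X(2),X(6)\ge4-8\eta,\qquad X(j)\ge9\quad(j\ge7).$$

The offline schedule can follow the complete track, with excess at most $2+8\eta$. Since $G(4k)\le4k\lambda'$, its cost per block is at most

$$\lambda'Lk+(1+4\eta)k^2\le\lambda'(W+13k).$$

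Every path through a block either is a single edge or has first and last edges of odd span. Its excess is therefore at least $2-8\eta$.

Call the path *wrong* unless its first download in the block is at the one of positions $3$ and $5$ that lies on the complete track. If a wrong path has an edge of span at least $7$, its excess is at least $9$. Otherwise, it starts on the incomplete track and ends on the complete one, so it has an interior edge of span $2$ or $6$. In both cases its excess is at least $6-16\eta$.

Because $5k+W<(L-5)k$, the decisions at positions $3$ and $5$ are made before $j^*$ is visible. Against a deterministic algorithm, choose $j^*$ block by block so that the path is wrong. The loss per block is then at least

$$(4-24\eta)\frac{k^2}2\ge(1-6\eta)\frac c4.$$

Against a randomized algorithm, choose the values $j^*$ independently and uniformly in advance. In each block the path is wrong with probability at least $1/2$, so its expected excess is at least $4-12\eta$. The expected loss per block is at least

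$$(2-20\eta)\frac{k^2}2\ge(1-10\eta)\frac c8.$$

Some fixed pattern attains at least the average total loss.

Dividing by the offline cost proves both bounds. The running time does not depend on the values $j^*$, and letting $n\to\infty$ absorbs any additive constant. ∎

The upper and lower bounds now meet.

**Theorem 10.** As $w\to\infty$, uniformly in $c\ge1$,

$$\gamma_D=1+\frac{c}{4\lambda W}\bigl(1+O(w^{-1/4}+\eta)\bigr),\qquad \gamma_R=1+\frac{c}{8\lambda W}\bigl(1+O(w^{-1/4}+\eta)\bigr).$$

Here $\eta=O(c^{-1/2})$, and $\eta=0$ if $c/8$ is a perfect square. In particular, $w(\gamma_D-1)\to1/8$ and $w(\gamma_R-1)\to1/16$ as $c,w\to\infty$, at any relative speed.

*Proof.* The upper estimates are Theorem 8. If $\eta\le1/10$, the lower estimates follow from Theorem 9, since $\lambda'/\lambda=1+O(\eta)$ and $k/W=O(1/w)$. If $\eta>1/10$, they follow from $\gamma_D,\gamma_R\ge1$. Finally, $c/(\lambda W)=(1+O(c^{-1/2}))/(2w)$. ∎

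### B. Receding horizon control

In every ON slot, *receding horizon control* (RHC) computes a cheapest schedule for the current window, starting from the current age, and executes its first decision. Unlike Alg. 1, it can be made to switch tracks at almost every opportunity.

**Theorem 11.** For every integer $w_0\ge1$ and every $\delta>0$, there are a cost $c$, a lookahead $W\ge w_0\sqrt{2c}$, and a pattern on which RHC costs at least $(5/4-\delta)\,OPT$, under any tie-breaking rule.

*Proof.* See Appendix B. ∎

## VI. Extensions

### A. Non-linear age cost functions

Suppose that age $a$ costs $f(a)$ per slot, where $f$ is known, non-decreasing, and unbounded, with $f(0)=0$. The edge costs become $G(g)=c+\sum_{a=0}^{g-1}f(a)$, and we replace $\lambda$ with $\lambda_f=\min_{g\ge1}G(g)/g>0$. For fixed $c$ and $f$, define

$$\kappa_D=\limsup_{W\to\infty}\frac{\lambda_fW}{c}(\gamma_D-1),\qquad \kappa_R=\limsup_{W\to\infty}\frac{\lambda_fW}{c}(\gamma_R-1).$$

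These quantities express the loss in downloads per window.

**Theorem 12.**

1. For every such $f$, we have $\kappa_D\le1$ and $\kappa_R\le1/2$.
2. If $f$ is also concave, then $\kappa_D\le1/4$ and $\kappa_R\le1/8$.
3. For an integer $m\ge2$ and $f(a)=\frac cm\lfloor a/(4m^2)\rfloor$, we have $\kappa_D\ge1-\frac1m$ and $\kappa_R\ge\frac12\left(1-\frac1m\right)$.

*Proof.* See Appendix C. ∎

Part 3 shows that the constants in Part 1 cannot be lowered. Theorem 10 with $c=8k^2$ shows the same for Part 2.

### B. Unknown running time

Return to the linear age cost. Suppose that the forecast continues past slot $T$ and never reveals when the application stops. Alg. 1 then runs without the stopping test in Line 1.

**Theorem 13.** Under the conditions of Theorem 8, this version satisfies $\mathbb E[J]\le(OPT+2c)/(1-\varepsilon)$.

*Proof.* Epochs that begin by slot $T-W$ are analyzed as before. Consecutive epochs begin more than $W/2$ slots apart, so at most two others begin by slot $T$. It suffices to show that each of them contributes at most $c$ to $J-OPT$.

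If the checkpoint is at most $T$, this follows from Lemma 2. Otherwise, the parent path from the root $x$ has an edge $(y,y')$ with $y\le T<y'$. Let $z\ge y$ be the last ON slot not exceeding $T$. Since the path is shortest,

$$D(x,y)+G(y'-y)\le D(x,z)+G(y'-z).$$

By Eq. (3), this inequality remains true with $T+1$ in place of $y'$. The left side is then the cost of the executed path from $x$. The right side is $D(x,T+1)+\Delta(z,T+1)\le D(x,T+1)+c$. ∎

Since Theorem 9 permits additive constants, the leading terms in Theorem 10 are unchanged in this model when such a constant is allowed.

## VII. Conclusion

We determined the asymptotic value of an exact connectivity forecast for timely downloads. For the linear age cost, a large downloading cost, and a long window, the worst-case loss is a quarter of a download per window, and randomization halves it. A pattern with two interleaved tracks forces these losses, and a suitable choice of checkpoints attains them. Open questions include the optimal ratio for short windows, the true size of the second-order term, and the effect of forecast errors.

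## Appendix A: Proof of Lemma 6

Merge the parent paths by setting

$$y_{(N-q)n+i}=p^q(z_i)\quad(0\le q\le N,\ 1\le i\le n),\qquad y_0=p(y_n).$$

Since $p(z_n)\le z_1$ and $p$ is non-decreasing, these nodes are defined and form a non-decreasing sequence with $y_{j-n}=p(y_j)$.

For $n\le j<(N+1)n$, write $R_j=R_j^++R_j^-$, where

$$R_j^+=\Delta(y_{j-n},y_{j+1}),\qquad R_j^-=\Delta(y_{j+1-n},y_j).$$

Let $S=N-n+1$, and define

$$F_i=\frac1S\sum_{j\equiv i}R_j^+,\qquad B_i=\frac1S\sum_{j\equiv i}R_j^-,$$

with congruences modulo $n$. The range of $j$ splits into $N$ groups of $n$ consecutive indices, so Lemma 5 gives the first claim.

For the second claim, consider the forward route with $r$ steps from $i$, where $1\le r\le n-1$. Choose an index

$$b\in\{i,\ i+n,\ \dots,\ i+(S-1)n\}.$$

Move from $y_i=p^N(z_i)$ to $y_b$ with zero detour. Then make $r$ hops, each increasing the index by $n+1$. The final index is at most $Sn+n^2-1<(N+1)n$ and is congruent to $i+r$. From there, the target is reached with zero detour.

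The $q$-th hop has detour $R_j^+$ with $j=b+q(n+1)-1\equiv i+q-1$. For fixed $q$, different choices of $b$ give different indices $j$. Averaging the triangle inequality over the $S$ choices bounds the total detour by $F_i+\dots+F_{i+r-1}$.

For the backward route, let each hop increase the index by $n-1$. The $q$-th hop has detour $R_j^-$ with $j=b+q(n-1)\equiv i-q$, and $n\le j<(N+1)n$. The same averaging gives the bound $B_{i-1}+\dots+B_{i-r}$. ∎

## Appendix B: Proof of Theorem 11

Let $M=2w_0$, let $n>M$ be even, and put $A=(M+1)n$. For a large integer $h$, set

$$c=2h^2,\qquad W=Mh+(M-1)A-1\ \ge\ w_0\sqrt{2c}.$$

The nodes are $0=t_0<t_1<\dots<t_n=T+1$, with $t_i-t_{i-1}=h+A-i$. The constants in $O(\cdot)$ below may depend on $M$ and $n$, but not on $h$.

We show by induction that RHC downloads in every slot $t_i$ with $1\le i\le n-M$. Suppose that the age is zero in slot $t_{i-1}$. In slot $t_i$, RHC computes a shortest path from $t_{i-1}$ to the artificial end node $e=t_i+W+1$. We have

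$$e-t_{i+M-1}=h+\sum_{j=1}^{M-1}(i+j)\le h+(M-1)n,$$

whereas every spacing of the pattern is at least $h+Mn$. Hence, the nodes of this problem are $t_{i-1},\dots,t_{i+M-1},e$. They form $M+1$ spacings in $[h,h+A]$, of which the first is strictly the longest.

Since $G(g)=\lambda g+(g-2h)^2/2$, RHC minimizes the sum of $(g-2h)^2$ over the edges. An edge covering $j$ spacings has length $jh+\sigma$ with $0\le\sigma=O(1)$, and contributes $((j-2)h+\sigma)^2$.

Because $M+1$ is odd, some edge has odd $j$. For large $h$, a minimizer therefore has exactly one edge with $j\in\{1,3\}$, and all its other edges have $j=2$. Its total is $h^2-2h\sigma+O(1)$ if the exceptional edge has $j=1$, and $h^2+2h\sigma+O(1)$ if it has $j=3$. Thus, the unique minimizer covers the first spacing by itself, and RHC downloads in slot $t_i$.

It follows that RHC pays at least $(n-M)G(h)=\frac52(n-M)h^2-O(h)$. Downloading at every second node costs at most $2nh^2+O(h)$. The ratio is at least $\frac54(1-M/n)-O(1/h)$. Choose $n$ and then $h$ large. ∎

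## Appendix C: Proof of Theorem 12

*Part 1.* The function $G$ is convex and $G(0)=c$. Hence, the left side of Eq. (2) is at most $c$ and the left side of Eq. (3) is non-negative. These facts suffice for Lemma 2. The route through $p(z)$ in the proof of Lemma 4 also gives $R(y,z)\le c$.

Run Alg. 1 with a fixed $K\ge1$, with $H=K+2$, and with $\Lambda=\lceil\delta W\rceil$ for a small fixed $\delta>0$. A window that is not dense contains a run of at least $\delta W/H$ slots. Since $f$ is unbounded, this run costs at least $8\lambda_fW$ for large $W$.

The proof of Theorem 8 therefore applies to any bound $\beta\ge c/8$ on the minimum in Line 3. Letting $W\to\infty$ and then $\delta\to0$ bounds the corresponding constant $\kappa$ by $\beta/c$.

Take $K=1$. In the deterministic version, Lemma 2 allows $\beta=c$. In the randomized version, let $\zeta$ and $z$ be independent and identically distributed on $Z$. By symmetry,

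$$\mathbb E[\Delta(p(\zeta),z)]=\tfrac12\,\mathbb E\bigl[R(\min(\zeta,z),\max(\zeta,z))\bigr]\le c/2.$$

The minimax theorem then allows $\beta=c/2$.

*Part 2.* In the notation of Lemma 4, let $\psi(t)=f(\nu+t)-f(t)$. This function is non-increasing when $f$ is concave. The two bounds in Eq. (5) become

$$R(y,z)\le\sum_{t=v}^{v+\mu-1}\psi(t)\le\mu\psi(v),\qquad R(y,z)\le c-\sum_{t=0}^{v-1}\psi(t)\le c-v\psi(v).$$

Thus Lemma 4 holds, and so do Lemmas 5–7. Apply the argument of Part 1 with $K=m^2+1$ and let $m\to\infty$.

*Part 3.* Put $h=4m$ and $P=mh$. Then

$$G(g)\ge c+\frac cm\max(g-P,0),$$

with equality for $g\le2P$. In particular, $\lambda_f=c/P$.

For *rounds* $i\ge0$ and *tracks* $1\le j\le m$, place node $(i,j)$ in slot

$$iP+jh+\tau(i,j),\qquad \tau(i,j)=\begin{cases}j&\text{if }i+j>m,\\0&\text{otherwise.}\end{cases}$$

The nodes occur in lexicographic order, and we regard node $0$ as $(-1,m)$. The pattern ends so that $T+1$ is node $(Q,j^*)$, where $Q=\lceil W/P\rceil+m+1$ and $j^*$ is chosen below.

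Define the potential $\Phi(i,j)=(i+1)c+\tau(i,j)c/m$. The *slack* of an edge is its cost minus the increase of $\Phi$. Consider an edge from $(i,j)$ to $(i+r,j')$. It advances $n=rm+j'-j$ nodes and has length $nh+\tau'-\tau$, where $\tau$ and $\tau'$ are the values at its endpoints. There are four cases.

1. If $n>m$, then $r-1\le n-m$, and the slack is at least $c(1+4(n-m)-r)\ge c$.
2. If $n=m$, the edge stays on its track, $\tau'-\tau\in\{0,j\}$, and the slack is zero.
3. If $n<m$ and $r=0$, then $\Phi$ increases by at most $c$, so the slack is non-negative.
4. If $n<m$ and $r=1$, then $j'<j$. If $\tau'>0$, then $i+j\ge i+1+j'>m$, so $\tau=j>\tau'$. Thus $\tau'\le\tau$ in all cases, and the slack is non-negative.

The edge from $0$ to $(0,j^*)$ also has zero slack, so following track $j^*$ is optimal. Hence,

$$OPT\le(Q+1)c=\lambda_fW+O(1),$$

and $J-OPT$ is the total slack of the algorithm's path.

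A path that contains an edge of the first kind loses at least $c$. Any other path visits round $m$; let $(m,j)$ be its first node there. From that round on, an edge advancing $n\le m$ nodes increases $\Phi$ by $nc/m$, so its slack is at least $(m-n)c/m$. Over the remaining edges, the integers $m-n$ are non-negative and their sum is congruent to $j-j^*$ modulo $m$. The loss is therefore at least

$$\frac cm\bigl((j-j^*)\bmod m\bigr).$$

Round $m$ ends in slot $(m+1)P+m$, and $(m+1)P+m+W<T$. The decisions through that round thus do not depend on $j^*$. If the algorithm skips the round, it loses at least $c$ for every $j^*$. Otherwise, choosing $j^*\equiv j+1$ makes a deterministic algorithm lose at least $(m-1)c/m$. Choosing $j^*$ uniformly in advance makes any randomized algorithm lose at least $(m-1)c/(2m)$ in expectation. Dividing by the bound on $OPT$ and letting $W\to\infty$ completes the proof. ∎
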